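# On the Complexity of Finding a Sampling Distribution in Approximate Linear Programming

Claude

*Autonomous unpublished manuscript*

Constraint sampling makes the approximate linear program of a Markov decision process tractable, provided that states are drawn from a distribution resembling that of an optimal policy. We ask whether this knowledge can be dispensed with in a very favorable case. The model is given in full, the basis functions represent the optimal cost-to-go function exactly, and a single distribution resembles the state distribution of *every* policy, with density ratios of $L_p$ norm at most 2. Given samples from that distribution, a near-optimal policy can be computed in polynomial time. Without them, we show for every finite $p$ that no algorithm can approximate the optimal cost or find a near-optimal policy in quasi-polynomial time, unless all of NP has randomized quasi-polynomial algorithms. The proof uses a low-degree test to build a process in which the controller can write the solution of a satisfiability problem into the state, but almost nothing else.

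*Key words:* Markov decision processes; constraint sampling; coverability; computational complexity

## 1. Introduction

de Farias and Van Roy (2004) showed that a small random sample of constraints can stand in for all the constraints of the approximate linear program. Their sample is drawn from the state distribution of an optimal policy, and the first problem they left open is to obtain a similar guarantee from a known distribution.

There are two possible obstacles. Policies may visit very different states, so that no distribution suits them all. Or a distribution that suits them all may exist and be hard to find. Earlier lower bounds for linear approximation exploit the first obstacle. We show that the second is enough to make planning intractable, even when nothing about the model is hidden.

**1.1. Markov decision processes.** A Markov decision process (MDP) has a finite state space $\mathcal S$, action sets $\mathcal A_x$ of size at most $A$, costs $g_a(x)\in[0,1]$, transition probabilities $P_a(x,x')$, and a discount factor $\alpha$. Let $H=1/(1-\alpha)$. For a policy $u$, put $T_uJ=g_u+\alpha P_uJ$, and let $TJ=\min_uT_uJ$. The fixed points of these operators are the cost-to-go function $J_u$ and the optimal cost-to-go function $J^*$. We write $u^*$ for an optimal policy. Given an initial distribution $c$, the discounted state distribution of $u$ is
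$$\mu_u^T=(1-\alpha)c^T(I-\alpha P_u)^{-1}.$$

**1.2. The linear programming approach.** Let $\Phi$ be a matrix whose $K$ columns are basis functions, and let $\phi(x)$ be its row at $x$. The approximate linear program (ALP) of Schweitzer and Seidmann (1985) is
$$\text{maximize } c^T\Phi r\quad\text{subject to}\quad g_a(x)+\alpha\sum_{x'}P_a(x,x')(\Phi r)(x')\ge(\Phi r)(x)\quad\forall x,a.$$
Here the initial distribution also supplies the state-relevance weights.

An *instance of size $N$* consists of $\alpha$, a list of the nonzero entries of $c$, and a Boolean circuit. The circuit recognizes states. Given a state $x$, it outputs $\phi(x)$, the actions, their costs, and all their successors with exact rational probabilities. We require that the description length and $H$ be at most $N$, and that $\|\phi(x)\|_1\le1$. Thus $K,A\le N$, and any constraint can be written down exactly in polynomial time, although the number of states may be exponential.

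An instance is *exact* if $J^*=\Phi r^*$ for some $r^*\in[0,1]^K$. The value of its ALP is then $c^TJ^*$.

**1.3. Constraint sampling.** The reduced linear program (RLP) keeps $m$ constraints of the ALP and adds the bounds $r\in[0,1]^K$. Each constraint is chosen by drawing a state from a distribution $\psi$ and an action uniformly.

To compare a nonnegative measure $\nu$ with $\psi$, we use the $L_p$ norm of the density ratio, and we take the worst case over policies:
$$\|\nu\|_{p,\psi}=\Big(\sum_x\psi(x)\Big(\frac{\nu(x)}{\psi(x)}\Big)^p\Big)^{1/p},\qquad C_p(\psi)=\max_u\|\mu_u\|_{p,\psi}.$$
The norm is infinite if $\nu$ charges a state that $\psi$ does not. The coefficient $C_p(\psi)$ is at least 1 and is nondecreasing in $p$. It is unchanged if we admit randomized and history-dependent policies, since their discounted distributions are mixtures of those of deterministic stationary policies (Puterman 1994). If $C_p(\psi)$ is small, then $\psi$ is suitable for sampling whichever policy turns out to be optimal.

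**1.4. Results of the analysis.** Fix any finite $p\ge2$, and consider exact instances for which some $\psi$ has $C_p(\psi)\le2$.

(i) *Complexity with a known distribution.* Given samples from $\psi$, the optimal cost and a near-optimal policy can be computed in polynomial time (Theorem 2.1). This adapts the argument of de Farias and Van Roy.

(ii) *Complexity with an unknown distribution.* Without such samples, neither task can be done in time $2^{(\log N)^{O(1)}}$, unless every problem in NP has a randomized quasi-polynomial algorithm (Theorem 5.1). Under the randomized exponential time hypothesis, the time needed is exponential in a power of $H$.

Part (ii) is the main result. It applies to all algorithms, including every adaptive rule for selecting constraints.

The difficulty is that a hard MDP ordinarily lets the controller assemble a candidate solution to a hard problem in the state. Different candidates then lead to different states, and no distribution covers them all. In our process the state holds a set of claims about an encoded satisfying assignment. The controller produces each claim by answering a random question, which is then forgotten. Honest answers produce random true claims. The key lemma shows that any other way of answering produces claims that are almost uniformly random. In effect the controller chooses only how many claims are honest, and a mixture over that number covers every policy.

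**1.5. Literature review.** The relevant work falls into two groups.

The first gives conditions for tractability. Lakshminarayanan et al. (2018) and Shariff and Szepesvári (2020) avoid the idealized distribution by assuming a small known set of states whose feature vectors cover all others. Farias and Van Roy (2006) and Desai et al. (2012) resample constraints heuristically from successive policies. Coefficients like $C_p(\psi)$ are called *concentrability* coefficients (Munos 2007; Farahmand et al. 2010 for $p=2$). The existence of a good $\psi$ is called *coverability* (Xie et al. 2023 for $p=\infty$; Amortila et al. 2024 for averaged versions). Mhammedi et al. (2024) showed that coverability and a realizable optimal action-value function suffice for planning with polynomially many simulator calls. That algorithm is computationally inefficient, and their more efficient one needs stronger assumptions.

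The second group gives lower bounds. Weisz et al. (2021, 2022) proved exponential query lower bounds with linear optimal values. The closest work to ours is that of Kane et al. (2022, 2023), who reduced unique satisfiability to planning with linear optimal values. Their processes are deterministic, with exponentially many reachable states, so no distribution covers all policies. Their rewards also depend on the hidden assignment and are observed through a simulator. Golowich et al. (2024) and Rohatgi and Foster (2025) separated reward-free exploration from regression under cryptographic assumptions, with the model unknown. Li (2025) showed that coverability is statistically insufficient when only a policy class is given. Our theorem concerns a fully known model with an exact basis, under a worst-case complexity assumption.

We borrow several devices. Play in rounds with a shrinking stake comes from Weisz et al., and forcing the controller to point to an error in an unsatisfying guess comes from Kane et al. The encoding and the questions follow the theory of probabilistically checkable proofs (Babai et al. 1991; Shen 1992; Arora et al. 1998). We also use the low-degree test of Arora and Sudan (2003), in the form given by Harsha et al. (2024), and the hashing argument of Impagliazzo et al. (1989).

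**1.6. Organization of the paper.** Section 2 treats a known distribution. Section 3 develops the questions and answers, and §4 builds the MDP from them. Section 5 proves the main theorem, and §6 discusses its limits.

## 2. Complexity with a known distribution

We use Theorem 2.1 of de Farias and Van Roy (2004). It states that if $m\ge(4/\epsilon')(K\ln(12/\epsilon')+\ln(2/\delta))$ linear constraints on $\Re^K$ are drawn independently from a distribution, then, with probability at least $1-\delta$, every vector satisfying them violates constraints of total probability at most $\epsilon'$.

To obtain a policy as well as a value, we adapt the objective to the current policy. Related iterations appear in de Farias and Weber (2008) and Li et al. (2026).

**Theorem 2.1.** *Suppose we are given an exact instance of size $N$ and samples from a distribution $\psi$ with $C_2(\psi)\le C$. In expected time polynomial in $N$, $C$, $1/\epsilon$ and $\ln(1/\delta)$, and with probability at least $1-\delta$ over the samples, one can compute $c^TJ^*$ to within $\epsilon$ and generate a random policy $u$ with $\mathbb E\,c^T(J_u-J^*)\le\epsilon$.*

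**Proof.** Let $\zeta\in(0,1)$, and let $\mathcal F$ be the feasible set of an RLP with the sample size above for $\epsilon'=\zeta^2/(AC^2)$. With probability at least $1-\delta$, each $r\in\mathcal F$ violates constraints only at states of total $\psi$-measure at most $\zeta^2/C^2$. The violation $\Delta_r=(\Phi r-T\Phi r)^+$ is at most 2. By the Cauchy–Schwarz inequality,
$$\mu_u^T\Delta_r\le2\zeta\quad\text{for all } r\in\mathcal F \text{ and all policies } u.\tag{1}$$
Put $E_r=(I-\alpha P_{u^*})^{-1}\Delta_r$. Then $\Phi r-J^*\le E_r$ and $c^TE_r\le2H\zeta$. Since $r^*\in\mathcal F$, the value of the RLP is within $2H\zeta$ of $c^TJ^*$.

Now let $u$ be greedy with respect to $\Phi r$. Applying (1) to the policy that follows $u$ for $t$ steps and $u^*$ afterwards gives $\alpha^tc^TP_u^tE_r\le2H\zeta$. The same quantity is at most $2H\alpha^t$, and hence at most $2H\sqrt{\zeta\alpha^t}$. Summing over $t$ yields $\mu_u^TE_r\le4H\sqrt\zeta$. Also,
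$$T\Phi r-\Phi r\le T_{u^*}\Phi r-\Phi r=J^*-\Phi r+\alpha P_{u^*}(\Phi r-J^*)\le J^*-\Phi r+E_r.$$
Because $c^T(J_u-\Phi r)=H\mu_u^T(T\Phi r-\Phi r)$, we obtain
$$c^T(J_u-J^*)\le H\mu_u^T\Phi(r^*-r)+6H^2\sqrt\zeta.\tag{2}$$

For $i=1,\dots,L$, let $r_i$ be the Euclidean projection of $\eta\sum_{j<i}\phi(x_j)$ onto $\mathcal F$. Let $u_i$ be greedy with respect to $\Phi r_i$, and draw $x_i$ from $\mu_{u_i}$ by simulation. The regret bound for this form of online gradient ascent (Shalev-Shwartz 2012) is
$$\sum_{i=1}^L\phi(x_i)^T(r^*-r_i)\le K/(2\eta)+\eta L.$$
Take $L=K/\eta^2$, with $1/\eta$ an integer. By (2), a uniformly chosen $u_i$ has expected loss at most $2H\eta+6H^2\sqrt\zeta$. It remains to choose $\eta\le\epsilon/(4H)$ and $\zeta=\epsilon^2/(144H^4)$. □

## 3. Claims about a hidden assignment

Fix an integer $p\ge2$ and a 3-CNF formula with $2^h$ variables and at most one satisfying assignment. Throughout, $h$ is assumed to exceed a constant depending on $p$.

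We abbreviate $\|\nu\|_{p,\psi}$ to $\|\nu\|_\psi$. Besides monotonicity and the triangle inequality, we use two properties of this norm.

- If $\psi'\le G\psi$, then $\|\nu\|_\psi\le G\|\nu\|_{\psi'}$.
- Applying one transition kernel to both $\nu$ and $\psi$ does not increase the norm, by Jensen's inequality.

For a function $f:\mathbb F^D\to\mathbb F$ over a finite field, let $\operatorname{agr}(f)$ be the largest fraction of points at which $f$ agrees with a polynomial of total degree at most $d$. Let $\operatorname{lin}(f)$ be the average of the same quantity for the restriction of $f$ to a uniformly random line.

**Theorem 3.1** (Harsha et al. 2024, Theorem 1.5). *There is an absolute constant $\tau\in(0,1]$ such that, for all $\mathbb F$, $D$, $d$ and $f$,*
$$\operatorname{lin}(f)\le\operatorname{agr}(f)+2(d/|\mathbb F|)^\tau.$$

Our parameters are
$$b=3h+3,\quad D=2b+2,\quad d=2b+1,\quad Q=5b,\quad n=(b+2)3^b,\quad s=\lceil20p/\tau\rceil.$$
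Let $q$ be a prime in $[2n^2,4n^2]$, and let $\mathbb F$ be the field with $q^s$ elements. We identify $\mathbb F$ with the vector space $\mathbb F_q^s$ and write $\langle\cdot,\cdot\rangle$ for its standard bilinear form.

**3.1. Encoding the assignment.** Index the variables of the formula by $\{0,1\}^h$. Write a point of $\mathbb F^b$ as $y=(y^1,y^2,y^3,e_1,e_2,e_3)$, with $y^i\in\mathbb F^h$. A Boolean point describes the clause "variable $y^i$ equals $e_i$ for some $i$." Add to the formula all tautologies $(y^1,y^1,y^1,0,1,1)$. Let $\chi$ be the multilinear polynomial that equals the indicator of the clause set on $\{0,1\}^b$. For each coordinate $y_i$, define
$$(L_if)(y)=(1-y_i)f(y|_{y_i=0})+y_if(y|_{y_i=1}).$$

Consider polynomials $Y(y,\rho)$ in $D$ variables, where $\rho=(\rho_{-1},\rho_0,\dots,\rho_b)$. Let $Y_j(y)$ be the result of setting $\rho$ to the $j$th unit vector. We impose the identities
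$$\begin{aligned}
&Y(y,\rho)=\textstyle\sum_j\rho_jY_j(y),\\
&Y_{-1}(y)=Y_{-1}(y^1,0),\qquad Y_{-1}=L_iY_{-1}\quad(1\le i\le h),\\
&Y_0(y)=\chi(y)\textstyle\prod_{i=1}^3\big(Y_{-1}(y^i,0)-e_i\big),\\
&Y_i=L_iY_{i-1}\quad(1\le i\le b),\qquad Y_b=0.
\end{aligned}\tag{3}$$
Checking (3) at one point $\omega=(y,\rho)$ requires the values of $Y$ at a list of $Q$ points determined by $\omega$, with repetitions allowed.

Let $\mathcal Y$ be the space of polynomials over $\mathbb F_q$ that are homogeneous linear in $\rho$ and have degree at most 2 in each coordinate of $y$. Its dimension is $n$, and its members have total degree at most $d$.

**Lemma 3.1.** *If the formula is satisfiable, exactly one polynomial $Y^*$ satisfies (3), and $Y^*\in\mathcal Y$. Otherwise none does. Any other polynomial over $\mathbb F$ of total degree at most $d$ passes the check at no more than a fraction $4d/|\mathbb F|$ of the points $\omega$.*

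**Proof.** Under (3), $Y_{-1}$ is a multilinear polynomial in $y^1$, and it determines $Y$. The polynomial $Y_b$ is multilinear and agrees with $Y_0$ on $\{0,1\}^b$. So $Y_b=0$ exactly when $Y_0$ vanishes there. By the tautologies, this happens exactly when $Y_{-1}$ is Boolean on $\{0,1\}^h$ and satisfies every clause. In that case $Y_0$ has coefficients in $\mathbb F_q$ and degree at most 2 in each coordinate, and the operators $L_i$ preserve both properties.

For any other $Y$ of degree at most $d$, the two sides of some identity differ by a nonzero polynomial of degree at most $3d+b\le4d$. The Schwartz–Zippel lemma gives the last assertion. □

**3.2. Claims, questions and answers.** A *position* is a pair $(v,\lambda)\in\mathbb F^D\times\mathbb F_q^s$. It defines the linear functional $Y\mapsto\langle\lambda,Y(v)\rangle$ on $\mathcal Y$.

A *claim* is a triple $z=(v,\lambda,\sigma)$ with $\sigma\in\mathbb F_q$. It is *true* if the formula is satisfiable and $\sigma=\langle\lambda,Y^*(v)\rangle$, and *false* otherwise. Let $U$ be the uniform distribution on all claims. Let $U^*$ be the uniform distribution on true claims, with $U^*=U$ if there are none.

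A *batch* $B$ is an unordered set of claims with linearly independent functionals. A position is *fresh* for $B$ if its functional lies outside their span. When $|B|=n$, one can decide in time polynomial in $n$ whether all claims in $B$ are true. Solve for the unique $Y\in\mathcal Y$ consistent with them, read an assignment from $Y_{-1}$, and test whether it satisfies the formula and has encoding $Y$.

Fix a batch $B$ with $|B|<n$ and a claim $z^\circ=(v^\circ,\lambda^\circ,\sigma^\circ)$, called the *token*. A *question* is a triple $\xi=(\omega,v_1,v_2)\in(\mathbb F^D)^3$. Let $\gamma$ be the curve of degree at most $Q$ with $\gamma(0)=v^\circ$ such that $\gamma(1),\dots,\gamma(Q)$ are the points read by the check at $\omega$. For $t=(t_0,t_1,t_2)$, put
$$\Gamma(t)=\gamma(t_0)+t_1v_1+t_2v_2.$$
An *answer* is a polynomial $\ell\in\mathbb F[t_0,t_1,t_2]$ with three properties:

- It has total degree at most $dQ$, and degree at most $d$ in $t_2$.
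- The values $\ell(1,0,0),\dots,\ell(Q,0,0)$ pass the check at $\omega$.
- It agrees with the token: $\langle\lambda^\circ,\ell(0,0,0)\rangle=\sigma^\circ$.

The answer is *honest* if $Y^*$ exists and $\ell=Y^*\circ\Gamma$. All other answers are *dishonest*.

A *probe* is a pair $(t,\lambda)$ with $t_1\ne0$. It turns an answer into the claim $(\Gamma(t),\lambda,\langle\lambda,\ell(t)\rangle)$. If the question and the probe are uniform, so is the position of this claim. Two distinct polynomials of total degree at most $dQ$ agree at no more than a fraction $2dQ/|\mathbb F|$ of the points $t$ with $t_1\neq0$.

Call a question *usable* if at least a fraction $1-1/n$ of the probes give fresh positions. An *exchange* proceeds as follows. A usable question is drawn uniformly. The controller either answers or *concedes*. If it answers, a probe is drawn uniformly among those giving fresh positions, and the resulting claim is produced.

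Let $\beta=1-1/(2n)$.

**Lemma 3.2.** *At least a fraction $1-1/n$ of the questions are usable. If the token is true, the honest answer is available and always produces a true claim. If the token is false, every answer to a usable question produces a false claim with probability at least $\beta$.*

**Proof.** Some nonzero $Y\in\mathcal Y$ is annihilated by the functionals of $B$. A position that is not fresh has $\langle\lambda,Y(v)\rangle=0$. For a uniform position, this has probability at most $d/|\mathbb F|+1/q\le2/q$. By Markov's inequality, at most a fraction $2n/q\le1/n$ of the questions are unusable.

The second assertion follows from the definitions. For the third, we may assume that $Y^*$ exists. Every answer agrees with the false token, so it differs from $Y^*\circ\Gamma$. The probability of a true claim is therefore at most
$$\frac{2dQ/|\mathbb F|+1/q}{1-1/n}\le\frac4q\le\frac1{2n}.\qquad\square$$

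**3.3. What the controller can influence.** The next lemma is the core of the argument. However the controller behaves, the claim it produces is close to a mixture
$$M_\theta=\theta U^*+(1-\theta)U.$$

**Lemma 3.3.** *Fix a token, a batch $B$ with $|B|<n$, and a rule that assigns an answer or a concession to each usable question. Let $\nu(z)$ be the probability that the exchange produces $z$. Then there is $\theta\in[0,1-1/n]$ such that*
$$\|\nu\|_{M_\theta}\le(1-1/n)^{-4}.$$

**Proof.** Extend the rule by conceding on unusable questions. In this proof, the question and the probe are uniform over all possibilities, and $v=\Gamma(t)$. Let $\bar\nu$ be the resulting measure on claims. By Lemma 3.2, and because the position is uniform,
$$\nu\le(1-1/n)^{-2}\bar\nu,\qquad\bar\nu\le qU.\tag{4}$$
Let $\pi_1$ and $\pi_0$ be the probabilities of an honest and a dishonest answer. Let $\pi_1(v)$ and $\pi_0(v)$ be these probabilities given $v$.

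*Step 1: Honesty is nearly independent of $v$.* Fix $i\in\{0,1\}$ and let $F(v)=\pi_i(v)-\pi_i$, which has mean zero. The event defining $\pi_i$ depends only on $\xi$. Writing $\mathbf 1_i$ for its indicator, we have
$$\mathbb EF^2=\mathbb E[\mathbf 1_iF(\Gamma(t))]\le\big(\mathbb E[F(\Gamma(t))F(\Gamma(t'))]\big)^{1/2},$$
where $t'$ is an independent copy of $t$. The points $\Gamma(t)$ and $\Gamma(t')$ are independent and uniform unless $(t_1,t_2)$ and $(t_1',t_2')$ are proportional, which has probability $1/|\mathbb F|$. So the right side is at most $(\mathbb EF^2/|\mathbb F|)^{1/2}$, and
$$\mathbb E|\pi_i(v)-\pi_i|\le|\mathbb F|^{-1/2}.\tag{5}$$

*Step 2: Dishonest values rarely coincide.* For $\eta\in\mathbb F$, define
$$\nu_v(\eta)=\Pr\{\ell\text{ is dishonest and }\ell(t)=\eta\mid v\},\qquad\kappa=\mathbb E_v\sum_\eta\nu_v(\eta)^2.$$
Draw a function $f:\mathbb F^D\to\mathbb F$ with independent values, independently of the question and the probe, according to
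$$\Pr\{f(v)=\eta\}=\nu_v(\eta)+(1-\pi_0(v))/|\mathbb F|.$$
The probability that the answer is dishonest and $\ell(t)=f(\Gamma(t))$ is then at least $\kappa$.

As $t_2$ varies, $\ell(t)$ is a polynomial of degree at most $d$. Meanwhile $\Gamma(t)$ traces a line with a uniform base point and an independent uniform direction $v_2$. Allowing for $v_2=0$, we obtain
$$\kappa\le\mathbb E\operatorname{lin}(f)+1/|\mathbb F|.\tag{6}$$

Next fix a polynomial $Y$ over $\mathbb F$ of total degree at most $d$. A dishonest answer can equal $Y\circ\Gamma$ only if $Y$ is not $Y^*$ and passes the check at $\omega$. By Lemma 3.1, the expected fraction of points at which $f=Y$ is at most
$$\Pr\{\ell\text{ is dishonest and }\ell(t)=Y(\Gamma(t))\}+\frac1{|\mathbb F|}\le\frac{4d+2dQ+1}{|\mathbb F|}\le|\mathbb F|^{-1/2}.$$
By Hoeffding's inequality, this fraction exceeds $2|\mathbb F|^{-1/2}$ with probability at most $\exp(-2|\mathbb F|^{D-1})$. There are at most $|\mathbb F|^{(d+1)^D}\le|\mathbb F|^{q^D}$ polynomials $Y$, and $|\mathbb F|\ge q^{40}$. A union bound gives
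$$\mathbb E\operatorname{agr}(f)\le2|\mathbb F|^{-1/2}+1/|\mathbb F|.$$
Since $d\le|\mathbb F|^{1/2}$, Theorem 3.1 and (6) imply
$$\kappa\le6|\mathbb F|^{-\tau/2}\le6q^{-10p}.\tag{7}$$

*Step 3: Dishonest claims are nearly uniform.* Let $\nu_{v,\lambda}(\sigma)$ be the sum of $\nu_v(\eta)$ over all $\eta$ with $\langle\lambda,\eta\rangle=\sigma$. Distinct values of $\eta$ give the same $\sigma$ with probability $1/q$ over $\lambda$. Hence
$$\mathbb E_{v,\lambda}\sum_\sigma\big(\nu_{v,\lambda}(\sigma)-\pi_0(v)/q\big)^2=(1-1/q)\kappa.$$
By Cauchy–Schwarz, the dishonest part of $\bar\nu$ is within $L_1$ distance $\sqrt{q\kappa}$ of the measure $\pi_0(v)U(z)$. The honest part is exactly $\pi_1(v)U^*(z)$. With (5) and (7),
$$\sum_z|\bar\nu(z)-\pi_1U^*(z)-\pi_0U(z)|\le2|\mathbb F|^{-1/2}+\sqrt{q\kappa}\le q^{-4p}.$$

*Step 4: The norm.* Take $\theta=(1-1/n)\pi_1$. Then $M_\theta\ge U/n$ and $M_\theta\ge(1-1/n)(\pi_1U^*+\pi_0U)$. The excess $\nu'=(\bar\nu-\pi_1U^*-\pi_0U)^+$ has mass at most $q^{-4p}$, and $\nu'\le qnM_\theta$ by (4). So
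$$\|\nu'\|_{M_\theta}^p\le(qn)^{p-1}q^{-4p}\le n^{-p}.$$
It follows that $\|\bar\nu\|_{M_\theta}\le(1-1/n)^{-1}+1/n\le(1-1/n)^{-2}$. Now apply (4). □

## 4. The hard instances

**4.1. Problem formulation.** Let $\alpha=1-n^{-5}$. There are three kinds of states:

- *question states* $(z^\circ,B,\xi)$, where $|B|<n$ and $\xi$ is usable;
- *review states* $B$, where $|B|=n$;
- an absorbing state $\partial$ with zero cost.

At a question or review state, write $k=n-|B|$. To *enter* $(z^\circ,B)$ means to draw a uniform usable question if $|B|<n$, and to move to the review state $B$ otherwise.

To *restart from* a set $B'$ of at most $n-1$ claims means the following. For each $z\in B'$, the process enters $(z,\emptyset)$ with probability
$$\frac{\alpha^k}{n\beta\alpha^{n+1}},\tag{8}$$
where $k$ belongs to the current state. With the remaining probability it moves to $\partial$. Since $\beta\alpha^{n+1}\ge1-3/(4n)$, each probability (8) is at most $2/n$, and their sum is at most $1-1/(4n)$.

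The actions are as follows.

- At a question state, the controller may give any answer at no cost. The exchange produces a claim $z$, and the process enters $(z^\circ,B\cup\{z\})$.
- At a question state, it may instead concede. It pays $\alpha^kk\beta/n$, and the process restarts from $B$.
- At a review state whose claims are all true, the only action leads to $\partial$ at no cost.
- At any other review state, the controller must discard a claim $z\in B$. It pays $1/n$, and the process restarts from $B\setminus\{z\}$.

The initial distribution $c$ is obtained by entering $(z_0,\emptyset)$, where $z_0=(0,0,0)$. This claim is true exactly when the formula is satisfiable.

There is one basis function for each claim:
$$\phi_z(x)=\frac{\alpha^k}{n}\big(\mathbf 1\{z\in B\}+k\beta\,\mathbf 1\{z=z^\circ\}\big),\qquad\phi_z(\partial)=0.$$
The token term is absent at review states, where $k=0$. Clearly $\|\phi(x)\|_1\le1$.

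None of these rules requires knowledge of $Y^*$, since the two kinds of review state can be told apart as in §3.2. We have $\log|\mathbb F|=O(h)$ and $dQ=O(h^2)$. So the numbers of claims, questions, probes and answers are all $2^{O(h^7)}$, and they can be enumerated. The instance therefore has size $N=2^{O(h^7)}$, and it can be constructed from the formula in time $2^{O(h^7)}$.

**4.2. The optimal cost-to-go function.** Let $w(z)$ be 0 for true claims and 1 for false ones, and put $w(B)=\sum_{z\in B}w(z)$.

**Lemma 4.1.** *The instance is exact, with $J^*=\Phi w$. The optimal cost $c^TJ^*$ is 0 if the formula is satisfiable and at least $1/2$ otherwise.*

**Proof.** We verify Bellman's equation for
$$J(x)=(\Phi w)(x)=\alpha^k\big(w(B)+k\beta w(z^\circ)\big)/n.$$
It holds at $\partial$. On entering $(z,\emptyset)$, the value of $J$ is $\alpha^n\beta w(z)$. By (8), the discounted expectation of $J$ after a restart from $B'$ is therefore $\alpha^kw(B')/n$.

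Consider a question state $x$. Conceding has value
$$J(x)+\alpha^kk\beta\big(1-w(z^\circ)\big)/n.$$
An answer that produces the random claim $z$ has value
$$J(x)+\alpha^k\big(\mathbb E\,w(z)-\beta w(z^\circ)\big)/n.$$
By Lemma 3.2, both are at least $J(x)$. Equality is attained by the honest answer when the token is true, and by conceding when it is false.

At a review state whose claims are all true, both sides of the equation are zero. At any other review state, discarding $z$ has value $J(x)+(1-w(z))/n$. Some claim in $B$ is false, so the minimum is $J(x)$.

Thus $J=J^*$, and $c^TJ^*=\alpha^n\beta w(z_0)$. □

**4.3. A distribution that covers every policy.**

**Lemma 4.2.** *There is a distribution $\psi$ with $C_p(\psi)\le2$.*

**Proof.** Fix a deterministic stationary policy $u$. A *round* begins whenever the process enters a pair $(z^\circ,\emptyset)$. Each round is followed by another with probability at most $1-1/(4n)$, so the expected number of rounds is at most $4n$.

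*The batch.* For $0\le j\le n$, define a distribution $\Lambda_j$ on multisets of claims. Choose $i$ uniformly from $\{0,\dots,j\}$, and draw independently $i$ claims from $U^*$ and $j-i$ claims from $U$. Let $R_j(B\mid z^\circ)$ be the probability that a round with token $z^\circ$ reaches the batch $B$ of size $j$. We show that
$$\|R_j(\cdot\mid z^\circ)\|_{\Lambda_j}\le256(n+1).\tag{9}$$

Compare the ordered sequence of claims in the round with an ideal sequence. Each ideal claim is drawn from $M_\theta$, where $\theta$ is supplied by Lemma 3.3 for the token, the preceding ideal claims and the policy $u$. If those claims do not form a batch, take $\theta=0$.

Both laws are products of conditional laws. In the $p$th power of the norm, sum over the last claim, then the one before it, and so on. Lemma 3.3 shows that the real law has norm at most $(1-1/n)^{-4j}\le256$ with respect to the ideal law. Forgetting the order does not increase this norm.

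The ideal sequence can be generated from two independent lists, one of independent draws from $U^*$ and one of independent draws from $U$. At each step, a coin of bias $\theta$ selects a list, and its first unused entry is taken. Whatever the coins do, the final multiset consists of the first $i$ entries of the first list and the first $j-i$ entries of the second, for some $i$. By a union bound over $i$, its law is at most $(j+1)\Lambda_j$. This proves (9).

*The token.* Let $\bar U=(\delta_{z_0}+U+U^*)/3$, where $\delta$ denotes a point mass. Since $M_\theta\le3\bar U$, every measure $\nu$ in Lemma 3.3 has $\|\nu\|_{\bar U}\le6$.

The expected total number of exchanges is at most $4n^2$. So the measure giving the expected number of times that each claim is produced has norm at most $24n^2$ with respect to $\bar U$. Every token after the first was produced in the preceding round, and each claim produced becomes the next token with probability at most $2/n$. Hence the expected number $W(z^\circ)$ of rounds with token $z^\circ$ satisfies
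$$\|W\|_{\bar U}\le3+48n.\tag{10}$$

*The state.* The expected number of times that the process enters $(z^\circ,B)$, for $|B|=j$, is $W(z^\circ)R_j(B\mid z^\circ)$. By (9) and (10), this measure has norm $O(n^2)$ with respect to $\bar U\otimes\Lambda_j$.

Entering is a transition kernel that does not depend on the policy. Extend it by sending multisets that are not batches to $\partial$. Let $\psi_j$ be the image of $\bar U\otimes\Lambda_j$ under this kernel, and let $\psi'$ be the average of $\psi_0,\dots,\psi_n$. Let $V_u(x)$ be the expected number of visits to $x\ne\partial$, with $V_u(\partial)=0$. Summing over $j$ and using $\psi_j\le(n+1)\psi'$, we get
$$\|V_u\|_{\psi'}=O(n^4),\tag{11}$$
with an absolute constant.

Finally, put $\psi=(2\delta_\partial+\psi')/3$, which does not depend on $u$. Since $\mu_u\le\delta_\partial+(1-\alpha)V_u$,
$$\|\mu_u\|_\psi\le3/2+3n^{-5}\,O(n^4)\le2.\qquad\square$$

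## 5. Complexity with an unknown distribution

We can now prove the main result. A running time is *quasi-polynomial* if it is $2^{(\log N)^{O(1)}}$ on inputs of size $N$. The randomized exponential time hypothesis asserts that randomized algorithms for 3-SAT need time exponential in the number of variables.

**Theorem 5.1.** *Fix a finite $p\ge2$. Consider a randomized algorithm that is given an exact instance of size $N$ for which some distribution $\psi$ has $C_p(\psi)\le2$. Suppose that on all such instances it performs one of the following tasks with probability at least $2/3$:*

(a) *estimate $c^TJ^*$, the value of the ALP, to within $1/5$;*

(b) *produce a policy $u$ with $c^T(J_u-J^*)\le1/5$, whose decisions can be computed within the algorithm's time bound.*

*If its running time is quasi-polynomial, then every problem in NP has a randomized quasi-polynomial algorithm. If its running time is $2^{(\log N)^{O(1)}+H^{1/26}}$, then the randomized exponential time hypothesis is false.*

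**Proof.** Round $p$ up to an integer. Take a 3-CNF formula with at most one satisfying assignment. Pad it with variables forced to zero, so that it has $2^h$ variables with $h$ large enough. Construct the instance of §4. By Lemmas 4.1 and 4.2, it meets the hypotheses whether or not the formula is satisfiable. Its optimal cost is 0 in the first case and at least $1/2$ in the second.

An estimate as in (a) distinguishes these cases. So does a policy as in (b), because polynomially many simulated steps estimate its cost to within $1/10$.

Since $\log N=O(h^7)$, time quasi-polynomial in $N$ is quasi-polynomial in $2^h$. Every problem in NP reduces in randomized polynomial time to satisfiability of 3-CNF formulas with at most one solution (Valiant and Vazirani 1986). This proves the first assertion.

For the second, $H=n^5\le2^{25h}$ for large $h$, so the stated time is $2^{o(2^h)}$. Under the randomized exponential time hypothesis, formulas with at most one solution require time exponential in the number of variables (Calabro et al. 2008). □

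**Corollary 5.1.** *Suppose that some problem in NP has no randomized quasi-polynomial algorithm. Then no randomized quasi-polynomial procedure does either of the following on all instances of Theorem 5.1:*

(a) *select constraints for which the value of the RLP is within $1/5$ of the value of the ALP;*

(b) *sample from a distribution $\bar\psi$ with $C_2(\bar\psi)\le2^{(\log N)^{O(1)}}$.*

**Proof.** In case (a), solving the RLP would estimate $c^TJ^*$. In case (b), Theorem 2.1 would do so. □

Three features of the construction help to interpret these results.

First, the good distribution is simple. Given the satisfying assignment, $\psi$ can be sampled in time polynomial in $N$. The important constraints are also easy to describe. The vector $r=(1,\dots,1)$ satisfies every constraint except those at review states whose claims are all true. In a satisfiable instance, these states have probability $\Omega(n^{-2})$ under $\psi$, but exhibiting even one of them solves the formula.

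Second, the particular constant 2 comes from absorption at $\partial$. The substantive estimate is (11). It bounds undiscounted visit counts, so the state distributions at all times and under all policies are covered within a factor polynomial in $H$.

Third, the basis is of the simplest kind. Describe a state by binary variables that record, together with $k$, which claims are in the batch and which is the token. Then $J^*$ is linear in the state variables, as are the approximations in the queueing example of de Farias and Van Roy.

## 6. Closing remarks

An exact basis, a complete model and the existence of a distribution that covers every policy do not together make approximate linear programming tractable. Samples from that distribution do. A guarantee for constraint sampling from a known distribution must therefore use structure beyond these three properties.

The result has three limits, each of which leaves a question.

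(i) The theorem holds for every finite $p$, but the proof gives no bound for $p=\infty$. Rare states may have very large density ratios. We do not settle the case of uniformly bounded ratios for fully known models.

(ii) The reduction is quasi-polynomial, so the assumption is stronger than $\mathrm{NP}\ne\mathrm{RP}$. The number of actions is also large, although algorithms may take time polynomial in it. A polynomial reduction along these lines would need questions and answers of logarithmic length with polynomially small error.

(iii) The dynamics are algebraic and unlike those of a physical network. The theorem leaves room for guarantees that exploit local transitions, monotonicity or convexity to construct a sampling distribution.
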